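\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Sample Complexity of Regularized Sample Average Approximation Under Low-Rankness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic programs over $p$-by-$p$ positive semidefinite matrices whose solution has rank at most $s$. For smooth costs with sub-exponential values, and without restricted strong convexity, Liu, Hernandez and Lee showed that a regularized sample average approximation (RSAA) reaches accuracy $\epsilon$ from about $s^2p/\epsilon^3$ samples, up to logarithms. We determine the optimal order. For convex costs, order $(sp+\ln\frac1\beta)/\epsilon^2$ samples are necessary and sufficient at confidence $1-\beta$. This bound has no hidden logarithm, and it is attained in polynomial time, without knowledge of $s$, by averaging Tikhonov-regularized solutions. For nonconvex costs, the optimal order is $(sp\ln(es)+\ln\frac1\beta)/\epsilon^2$. The main new tool is an inequality for smooth random functions of a matrix: if their values are sub-exponential, then their gradient has variance of order $p$, although it has order $p^2$ entries.
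\end{abstract}

\section{Introduction}

When the decision variable of a stochastic program (SP) is a $p$-by-$p$ matrix, the classical theory of the sample average approximation (SAA) calls for order $p^2$ scenarios \citep{SDR}. A matrix of rank $s$ has only about $sp$ free parameters. This paper shows that order $sp$ scenarios suffice for a tractable method, with no lower bound on the curvature of the objective and no statistical model for the data.

Let $Z$ be a random element of a set $\mathcal W$, let $R>0$, and put
\[
\B:=\{X\in\mathbb R^{p\times p}:\ X=X^\top,\ 0\preceq X\preceq RI\}.
\]
The cost $f:\B\times\mathcal W\to\mathbb R$ is measurable, continuous in its first argument, and integrable at each $X$. The true problem is
\begin{equation}\label{eq:true}
X^*\in\arg\min\{\F(X):=\E f(X,Z):\ X\in\B\}.
\end{equation}
This includes the setting of \citet{LHL}, where $X^*$ minimizes $\F$ over the whole positive semidefinite cone and both $X^*$ and the computed solution are assumed to lie in $\B$. We observe i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z$ and write $\mathcal F_n(X):=\frac1n\sum_i f(X,Z_i)$.

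\begin{assumption}\label{a:rank}
$\rk(X^*)\le s$ for an integer $1\le s\le p$.
\end{assumption}

Building on work for sparse vectors \citep{LWYLY,LYL}, \citet{LHL} analyzed the regularized SAA (RSAA) with objective
\begin{equation}\label{eq:mcp}
\mathcal F_{n,\lambda}(X):=\mathcal F_n(X)+\sum_{j=1}^pP_\lambda(\sigma_j(X)),\qquad
P_\lambda(x):=\int_0^x\frac{[a\lambda-y]_+}{a}\,dy,
\end{equation}
where $P_\lambda$ is the minimax concave penalty (MCP) of \citet{Zhang}. Their main theorem bounds the excess risk $\F(X)-\F(X^*)$ of certain stationary points in terms of their in-sample suboptimality. For points reached from a nuclear-norm warm start, which is computable for convex costs, it yields
\begin{equation}\label{eq:old}
\F(X^{RSAA})-\F(X^*)\lesssim \Big(\frac{s^2p}{n}\Big)^{1/3}\ln(np)
\end{equation}
if $s$ is known, and the same with $s^3$ in place of $s^2$ otherwise. In this section, $\lesssim$ hides the radius and the noise and smoothness parameters. Those authors left the tightness of their bound open, and they expected the quadratic dependence on $s$ to be unimprovable.

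We improve the dependence on both $n$ and $s$. For convex costs, we solve a convex RSAA on each initial segment of the sample and average the solutions:
\[
X_k\in\arg\min_{X\in\B}\Big\{\sum_{i=1}^kf(X,Z_i)+\frac{\mu}{2}\|X\|_F^2\Big\},\qquad \bar X:=\frac1n\sum_{k=1}^nX_k .
\]
With a suitable $\mu$, for $n\gtrsim sp+t$ and with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:new}
\F(\bar X)-\F(X^*)\lesssim\sqrt{\frac{sp+t}{n}}.
\end{equation}
We prove that no method does better. If the cost is smooth only in a weaker sense, corresponding to rank-one perturbations, an entropic regularizer attains the rate $\sqrt{sp\ln(ep/s)/n}$ for $s\lesssim p^{1/3}$. For nonconvex costs, we retune \eqref{eq:mcp} to remove the $n^{-1/3}$ term from the theorem of \citet{LHL}, and we determine the minimax sample complexity up to universal constants.

The closest other results are dimension-free bounds for convex SP. These cover stochastic approximation \citep{NJLS} and Tikhonov-regularized SAA \citep{SSSS,LT}. For smooth $\F$, the leading term in the bound of \citet{LT} is $\|X^*\|_F^2\sigma^2/\epsilon^2$, where the variance $\sigma^2$ of the sampled gradient is an input. Our setting controls only the fluctuation of the sampled \emph{values}. Estimating the gradient entry by entry gives $\sigma^2\lesssim p^2$, which yields no gain over the plain SAA. Our key step is to prove $\sigma^2\lesssim p$. \citet{BA} obtain small sample bounds from budget constraints and Lipschitz costs. The literature on low-rank estimation \citep[e.g.,][]{RT,KLT,NRWY} relies on a regression model or on restricted strong convexity (RSC), and we use neither.

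Section~\ref{s:main} states the assumptions and results. Section~\ref{s:overview} explains the proofs and credits the techniques they borrow. Section~\ref{s:concl} concludes, and the appendix contains the complete proofs.

\subsection{Notations}
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, $\ip AB:=\tr(A^\top B)$, and $\sigma_j(X)$ is the $j$th largest eigenvalue. Gradients are taken in the space of symmetric matrices. We set $\B_r:=\{X\in\B:\rk(X)\le r\}$ and $\|V\|_{\psi_1}:=\inf\{b>0:\E e^{|V|/b}\le2\}$. The \emph{noise} is
\[
\xi(X,z):=f(X,z)-\F(X).
\]
The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Optimal sample complexity of the regularized SAA}\label{s:main}

Subsection~\ref{s:ass} lists the assumptions, Subsection~\ref{s:sol} defines the solutions we analyze, and Subsection~\ref{s:res} gives the theorems.

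\subsection{Assumptions}\label{s:ass}

\begin{assumption}\label{a:smooth}
For almost every $z$, the noise $\xi(\cdot,z)$ is continuously differentiable on $\B$. Moreover, one of the following holds for almost every $z$ and all $X,Y\in\B$:
\begin{align}
\|\nabla\xi(X,z)-\nabla\xi(Y,z)\|_F&\le L\|X-Y\|_F,\tag{F}\label{F}\\
\|\nabla\xi(X,z)-\nabla\xi(Y,z)\|&\le L\|X-Y\|_*.\tag{N}\label{N}
\end{align}
\end{assumption}

\begin{assumption}\label{a:tail}
$\|\xi(X,Z)\|_{\psi_1}\le K$ for every $X\in\B$.
\end{assumption}

\begin{assumption}\label{a:lip}
$|f(X,z)-f(Y,z)|\le\mathcal C(z)\|X-Y\|_*$ for all $X,Y\in\B$ and almost every $z$, where $\|\mathcal C(Z)\|_{\psi_1}\le K_{\mathcal C}$.
\end{assumption}

Under Assumption~\ref{a:smooth}, we write
\[
\kappa:=\max\{1,\ LR^2/K\}.
\]

\begin{remark}\label{r:ass}
These conditions compare with those of \citet{LHL} as follows.
\begin{enumerate}
\item Assumptions \ref{a:rank}, \ref{a:tail} and \ref{a:lip} follow from their assumptions with the same numbers. We use Assumption~\ref{a:lip} only as an alternative to Assumption~\ref{a:smooth}.
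\item Their Assumption~2 bounds the change of $\partial f/\partial\sigma_j$ between any two matrices by $\mathcal U_L$ times the change of $\sigma_j$. Lemma~\ref{l:source} shows that it implies \eqref{F} with $L=2\mathcal U_L$. It also forces $f$ to depend on the eigenvalues alone, so \eqref{F} is considerably more general.
\item Condition \eqref{F} implies \eqref{N}. A twice differentiable convex cost satisfies \eqref{N} if $\nabla^2f[uu^\top,uu^\top]\le L/2$ for all unit vectors $u$, by the Cauchy--Schwarz inequality for the Hessian.
\item One could weaken their Assumption~2 by imposing it only when a single eigenvalue moves and all eigenvectors stay fixed. Theorem~\ref{t:mcp} covers that version too, since under Assumption~\ref{a:lip} it needs no smoothness. We do not claim Theorem~\ref{t:convex} for that version.
\end{enumerate}
\end{remark}

\subsection{The solution concepts}\label{s:sol}

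\paragraph{Averaged RSAA.} Given a convex set $\X\subseteq\B$, a regularizer $\Psi$ and $\eta>0$, let
\begin{equation}\label{eq:Phi}
\Phi_k(X):=\sum_{i=1}^kf(X,Z_i)+\frac K\eta\,\Psi(X/R).
\end{equation}
An \emph{averaged RSAA solution with tolerance $\Gamma\ge0$} is $\bar X=\frac1n\sum_{k=1}^nX_k$, where $X_k\in\X$ and $\Phi_k(X_k)\le\min_\X\Phi_k+\Gamma$. We use two choices:
\begin{align*}
\text{Tikhonov:}&\quad \X=\B, &&\Psi(X)=\tfrac12\|X\|_F^2;\\
\text{entropic:}&\quad \X=\{X\in\B:\tr X\le sR\}, &&\Psi(X)=\tr\big(X\ln(pX/s)-X\big)+s.
\end{align*}
Both regularizers are nonnegative.

\paragraph{Stationary points of the MCP formulation.} \citet{LHL} consider points $X\in\B$ that satisfy their significant subspace second-order necessary conditions (S$^3$ONC), with $a<1/\mathcal U_L$. The second-order part of these conditions says exactly that no eigenvalue of $X$ lies in $(0,a\lambda)$. This is the only property of an S$^3$ONC solution that we use. Put $\theta:=a\lambda^2/2$. Since $P_\lambda\le\theta$, with equality on $[a\lambda,\infty)$, every S$^3$ONC solution with $\mathcal F_{n,\lambda}(X)\le\mathcal F_{n,\lambda}(X^*)+\Gamma$ satisfies
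\begin{equation}\label{eq:rankineq}
\mathcal F_n(X)+\theta\rk(X)\le\mathcal F_n(X^*)+\theta s+\Gamma .
\end{equation}
Every minimizer of $\mathcal F_n+\theta\rk$ over $\B$ satisfies \eqref{eq:rankineq} with $\Gamma=0$.

\subsection{Main results}\label{s:res}

\begin{theorem}\label{t:convex}
Let Assumptions \ref{a:rank}--\ref{a:tail} hold, let $f(\cdot,z)$ be convex for almost every $z$, and let $t>0$. Let $\bar X$ be an averaged RSAA solution with tolerance $\Gamma$.
\begin{enumerate}
\item[(a)] Under \eqref{F}, take the Tikhonov choice with $\eta=\sqrt{s/(\kappa pn)}$. If $n\ge4\kappa sp$, then with probability at least $1-2e^{-t}$,
\[
\F(\bar X)-\F(X^*)\le\Gamma+CK\left[\sqrt{\frac{\kappa sp+t}{n}}+\frac{\sqrt\kappa\,t}{n}\right].
\]
\item[(b)] Under \eqref{N}, put $w:=p+\kappa sp^{2/3}$ and $\Lambda:=\ln(ep/s)$, and take the entropic choice with $\eta=\sqrt{s\Lambda/(wn)}$. If $n\ge C_0\kappa sp\Lambda$ for a universal constant $C_0$, then with probability at least $1-2e^{-t}$,
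\[
\F(\bar X)-\F(X^*)\le\Gamma+CK\left[\sqrt{\frac{sw\Lambda+t}{n}}+\frac{s\sqrt\kappa\,t}{n}\right].
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{p:convex}.\end{proof}

\begin{remark}
\begin{enumerate}
\item Computing $\bar X$ means solving $n$ convex programs. Given values and subgradients of the costs, the ellipsoid method does so in time polynomial in $n$, $p$ and $\ln(2+V/\Gamma)$, where $V$ bounds the oscillation of the functions $\Phi_k$. The matrix $\bar X$ itself need not have low rank.
\item No Lipschitz constant enters the bounds, and $\F$ may be nonsmooth.
\item The proof of (a) works for any closed convex $\X\subseteq\B$ and any fixed $X^*\in\X$ with $\|X^*\|_F^2\le sR^2$. It therefore covers convex constraints and approximately low-rank solutions.
\item If $\kappa s\le p^{1/3}$, then $w\le2p$. The leading term in (b) is then $CK\sqrt{sp\ln(ep/s)/n}$, which is free of $L$ and $R$.
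\end{enumerate}
\end{remark}

Not knowing the rank costs a factor $s$ in the sample size behind \eqref{eq:old}. Here it costs a constant factor.

\begin{corollary}\label{c:adapt}
In either part of Theorem~\ref{t:convex}, double the lower bound on $n$. Compute one averaged solution for each $q\in\{1,2,4,\dots,2^{\lfloor\log_2p\rfloor}\}\cup\{p\}$, using $q$ in place of $s$. Select the one with the smallest average cost on $n$ further scenarios. With probability at least $1-3e^{-t}$, it satisfies the bound of that part with a larger $C$.
\end{corollary}
\begin{proof}See Section~\ref{p:cor}.\end{proof}

We now drop convexity and return to formulation \eqref{eq:mcp}.

\begin{theorem}\label{t:mcp}
Let Assumptions \ref{a:rank} and \ref{a:tail} hold. Suppose that either Assumption~\ref{a:smooth} holds and $M:=\kappa$, or Assumption~\ref{a:lip} holds and $M:=\max\{1,K_{\mathcal C}R/K\}$. Put $\ell_r:=\ln(erM)$, fix an integer $1\le q\le p$, and take
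\[
\theta=C_1K\left[\sqrt{\frac{p\,\ell_q}{qn}}+\frac{p\,\ell_p}{n}\right]
\]
with a large enough universal constant $C_1$. For every $n\ge1$ and $t>0$, the following hold with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] For every $\Gamma\ge0$ and every $X\in\B$ satisfying \eqref{eq:rankineq},
\[
\F(X)-\F(X^*)\le\Gamma+2\max\{s,q\}\,\theta+CK\big(\sqrt{t/n}+t/n\big).
\]
\item[(b)] Every minimizer $X$ of $\mathcal F_n$ over $\B_s$ satisfies
\[
\F(X)-\F(X^*)\le CK\left[\sqrt{\frac{sp\,\ell_s+t}{n}}+\frac{sp\,\ell_s+t}{n}\right].
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{p:mcp}.\end{proof}

\begin{remark}
Part (a) applies to the S$^3$ONC solutions treated in the main theorem of \citet{LHL}, with a different $\lambda$. For $q=s$, its leading terms are $\Gamma+CK\sqrt{sp\,\ell_s/n}$. The terms of order $(p/n)^{1/3}$ and $\Gamma^{1/2}(p/n)^{1/6}$ in their bound disappear, and $\ln(np)$ in the leading term is replaced by $\ln(es)$. We do not claim that a point with small $\Gamma$ in \eqref{eq:rankineq} can be found efficiently. Theorem~\ref{t:convex} avoids the need for one.
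\end{remark}

To state the lower bounds, fix $p,s,K,L,R$. Let $n^*(\epsilon,\beta)$ be the least $n$ for which some method returns $\hat X\in\B$ with $\Prob[\F(\hat X)-\F(X^*)\le\epsilon]\ge1-\beta$ on every problem satisfying Assumptions \ref{a:rank}--\ref{a:tail} with \eqref{F}. The method knows $f$, observes $Z_1,\dots,Z_n$, and may use randomization and unlimited computation. Define $n^*_{\rm cvx}(\epsilon,\beta)$ in the same way for convex costs.

\begin{theorem}\label{t:minimax}
Let $s\le p/4$, $LR^2\ge K$, $0<\epsilon\le cK$ and $0<\beta\le1/4$. Then
\begin{align}
c\,\frac{K^2}{\epsilon^2}\Big(sp+\ln\frac1\beta\Big)&\le n^*_{\rm cvx}(\epsilon,\beta)\le C\kappa\,\frac{K^2}{\epsilon^2}\Big(sp+\ln\frac1\beta\Big),\label{eq:mmc}\\
c\,\frac{K^2}{\epsilon^2}\Big(sp\ln(es\kappa)+\ln\frac1\beta\Big)&\le n^*(\epsilon,\beta)\le C\,\frac{K^2}{\epsilon^2}\Big(sp\ln(es\kappa)+\ln\frac1\beta\Big).\label{eq:mmn}
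\end{align}
The upper bound in \eqref{eq:mmc} is attained by the averaged Tikhonov RSAA. The lower bounds remain true if $X^*$ must minimize $\F$ over the whole positive semidefinite cone.
\end{theorem}
\begin{proof}See Section~\ref{p:minimax}.\end{proof}

\begin{remark}
For fixed $\kappa$, \eqref{eq:mmc} is tight in $s$, $p$, $\epsilon$ and $\beta$ simultaneously, and giving up convexity multiplies the term $sp$ by exactly the order $\ln(es)$. The bounds \eqref{eq:mmn} are tight in $\kappa$ as well. Optimality here refers to the class defined by \eqref{F}, not to the subclass of costs that depend only on eigenvalues.
\end{remark}

\section{Proof Overview and Techniques}\label{s:overview}

\subsection{General ideas}
The argument of \citet{LHL} bounds the rank of the computed solution and then applies uniform convergence. We do not bound the rank. Low-rankness enters Theorem~\ref{t:convex}(a) only through $\|X^*\|_F^2\le sR^2$, which supplies the factor $s$. The factor $p$ comes from the gradient of the noise.

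Here is the informal reason, for $K=L=R=1$. A symmetric Gaussian matrix $W$ with entries of size $p^{-1/2}$ has bounded spectral norm, so a perturbation by $W$ fits in $\B$ after a shift. The noise stays of order one under this perturbation. Gaussian integration by parts then bounds the \emph{averaged} gradient by $O(\sqrt p)$ in Frobenius norm. By smoothness, the averaged and the actual gradients differ by about $\|W\|_F$, which is also $O(\sqrt p)$.

The resulting estimate is a high-dimensional, random form of the Landau--Kolmogorov inequality $\|g'\|_\infty^2\le C\|g\|_\infty\|g''\|_\infty$. A similar balance of two errors appears in randomized smoothing \citep{DBW}.

\subsection{Proof Roadmap}
\begin{description}
\item[Step 1. \it Feasible perturbations.] Low-rank matrices lie on the boundary of $\B$, so $Y\pm\alpha W$ is usually infeasible. Lemma~\ref{l:perturb} restores feasibility by a correction that is even in $W$ and has low rank whenever $W$ does.
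\item[Step 2. \it From values to gradients.] Proposition~\ref{p:grad} bounds the gradient noise, and each block of its rows, with exponential tails. It uses the PAC-Bayesian change of measure, in the manner of \citet{AC} and, for truncated Gaussian measures, \citet{Zhiv}.
\item[Step 3. \it Averaging.] Proposition~\ref{p:avg} reduces the excess risk to the effect of one new scenario. It combines the be-the-leader argument \citep{KV} with online-to-batch conversion \citep{CCG}. Its martingale consists of cost values rather than gradients, which is why $t$ is added to $sp$ and not multiplied by it.
\item[Step 4. \it The two regularizers.] The Tikhonov case uses Step 2 for the whole gradient. The entropic case uses it block by block, together with the standard analysis of matrix entropy \citep{TRW,WK}.
\item[Step 5. \it Nonconvex costs and lower bounds.] Theorem~\ref{t:mcp} follows from chaining and the usual penalized model selection argument \citep{BBM}. The lower bounds combine a testing argument with packings of the Grassmann manifold \citep{Szarek,Pajor}.
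\end{description}

\section{Conclusions}\label{s:concl}
A convex SP with smooth, sub-exponential noise and a rank-$s$ solution can be solved in polynomial time from order $sp/\epsilon^2$ scenarios, and this order is optimal. Thus neither the exponent $3$ on $1/\epsilon$ nor the exponent $2$ on $s$ in the earlier bound is needed, even without RSC. Two questions remain open. The first is the best dependence on $\kappa$ for a polynomial-time method. The second is whether such a method can use nearly $sp/\epsilon^2$ scenarios under \eqref{N} alone when $s\gg p^{1/3}$.

\appendix
\section{Technical proofs}

Replacing $f(X,z)$ by $f(RX,z)/K$, we assume throughout that $K=R=1$. Assumption~\ref{a:smooth} then holds with $\kappa$ in place of $L$.

We call a random variable $\zeta=\zeta(Z)$ an \emph{envelope} if $\zeta\ge1$ and $\E e^\zeta\le2e$. For envelopes $\zeta_j$ and deterministic weights $\pi_j>0$ summing to one, the \emph{mixture} $\zeta:=\ln\sum_j\pi_je^{\zeta_j}$ is an envelope, and
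\begin{equation}\label{eq:mix}
\zeta_j\le\zeta+\ln(1/\pi_j),\qquad\sum_j\pi_j\zeta_j\le\zeta,\qquad\sum_j\pi_j\zeta_j^2\le\zeta^2.
\end{equation}
The last two bounds are Jensen's inequality for $\ln x$ and $(\ln x)^2$, which are concave on $[e,\infty)$. By the first, any two envelopes are at most twice a common envelope.

We use Bernstein's inequality in the following form. If $d_1,\dots,d_n$ are martingale differences with conditional $\psi_1$-norms at most $b$, then
\begin{equation}\label{eq:bern}
\Prob\Big[\frac1n\sum_kd_k>Cb\big(\sqrt{t/n}+t/n\big)\Big]\le e^{-t}.
\end{equation}
This follows by iterating the conditional bound $\E e^{yd_k}\le e^{Cy^2b^2}$, valid for $|y|\le c/b$ \citep[Sections 2.7--2.8]{Ver}.

\subsection{Proof of Theorem \ref{t:convex}}\label{p:convex}

Call $Y\in\X$ \emph{regular} if $\Psi$ is differentiable at $Y$. Every $Y$ is regular in the Tikhonov case, and regularity means $Y\succ0$ in the entropic case. For regular $Y$, define
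\begin{align}
D(X,Y)&:=\Psi(X)-\Psi(Y)-\ip{\nabla\Psi(Y)}{X-Y},\notag\\
\Delta(Y,z)&:=\sup_{X\in\X}\big\{\xi(Y,z)-\xi(X,z)-D(X,Y)/\eta\big\}\ \ge0.\label{eq:Delta}
\end{align}
By Proposition~\ref{p:avg}, it suffices to find numbers $v,b$ such that each fixed regular $Y$ has an envelope $\zeta$ with
\begin{equation}\label{eq:goal}
\Delta(Y,Z)\le\min\{v\zeta^2,\ b\zeta\}\quad\text{a.s.}
\end{equation}
Fix such a $Y$, and write $\Delta:=\Delta(Y,Z)$ and $G:=\nabla\xi(Y,Z)$.

\paragraph{Part (a).} We have $\eta\kappa p=\sqrt{\kappa sp/n}\le1/2$. Let $X\in\X$ and $x:=\|X-Y\|_F$. Then $D(X,Y)=x^2/2$ and $\|X-Y\|\le\min\{1,x\}$. By \eqref{F},
\[
\xi(Y,Z)-\xi(X,Z)\le|\ip G{X-Y}|+\frac{\kappa x^2}2\le|\ip G{X-Y}|+\frac{x^2}{4\eta}.
\]
Apply Proposition~\ref{p:grad}(i) with $\Pi=I$ and $r=p$, so that $\nu^2=1+\kappa\le2\kappa$. It gives
\[
\Delta\le\sup_{x\ge0}\Big\{C\sqrt\kappa\big(\sqrt{p\zeta}\,x+\zeta\min\{1,x\}\big)-\frac{x^2}{4\eta}\Big\}.
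\]
Bounding the minimum by $x$ yields $\Delta\le C\eta\kappa(p\zeta+\zeta^2)\le C\eta\kappa p\,\zeta^2$. Bounding it by $1$ yields $\Delta\le C\eta\kappa p\,\zeta+C\sqrt\kappa\,\zeta\le C\sqrt\kappa\,\zeta$. So \eqref{eq:goal} holds with $v=C\sqrt{\kappa sp/n}$ and $b=C\sqrt\kappa$. Finally,
\[
\frac{\Psi(X^*)}{\eta n}\le\frac s{2\eta n}=\frac12\sqrt{\frac{\kappa sp}n},
\]
and Proposition~\ref{p:avg} proves (a).

\paragraph{Part (b).} The condition on $n$ gives $\eta^2\le1/(C_0\kappa pw)$. Since $\max\{p,\kappa s\}\le w\le2\kappa sp$ and $s\le p$, for $C_0\ge16$ we obtain
\begin{equation}\label{eq:eta}
\eta\sqrt\kappa\,p\le C_0^{-1/2},\qquad\eta\kappa s\le\tfrac14,\qquad\eta w\le s.
\end{equation}
By \eqref{N}, Lemma~\ref{l:entropy} and \eqref{eq:eta}, every $X\in\X$ satisfies
\[
\xi(Y,Z)-\xi(X,Z)\le-\ip G{X-Y}+\frac\kappa2\|X-Y\|_*^2\le-\ip G{X-Y}+\frac{D(X,Y)}{2\eta}.
\]
We bound the inner product first by $\|X-Y\|_*\le2s$, and then by Lemma~\ref{l:entropy} with $A=-2\eta G$. This gives
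\begin{equation}\label{eq:two}
\Delta\le2s\|G\|\ \text{ always},\qquad\Delta\le2\eta\tr(YG^2)\ \text{ if }2\eta\|G\|\le1.
\end{equation}

To bound $\tr(YG^2)$, let $r:=\min\{s,\lceil p^{1/3}\rceil\}$. Order an eigenbasis of $Y$ by decreasing eigenvalue and cut it into consecutive blocks of size $r$, the last possibly smaller. Let $\Pi_j$ project onto the span of block $j$, and let $y_j$ be the largest eigenvalue in that block. Then $Y\preceq\sum_jy_j\Pi_j$. Also $y_1\le1$ and $y_{j+1}\le\tr(Y\Pi_j)/r$, so $\sum_jy_j\le1+s/r\le2s/r$.

Proposition~\ref{p:grad}(i) provides envelopes $\zeta_j$ with
\[
\|G\Pi_j\|_F^2\le C\big(p+\kappa r^{3/2}p^{1/2}\big)\big(\zeta_j+\zeta_j^2/p\big).
\]
Our choice of $r$ gives $(s/r)(p+\kappa r^{3/2}p^{1/2})\le Cw$. Mix the $\zeta_j$ with weights proportional to $y_j$, and use $\tr(YG^2)\le\sum_jy_j\|G\Pi_j\|_F^2$ and \eqref{eq:mix}. Then pass to a common envelope for this mixture and the envelope of Proposition~\ref{p:grad}(ii). We obtain one envelope $\zeta$ with
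\begin{equation}\label{eq:local}
\tr(YG^2)\le Cw(\zeta+\zeta^2/p),\qquad\|G\|\le C'\sqrt\kappa\,(p+\zeta),
\end{equation}
where $C'$ is universal and does not depend on $C_0$.

Take $C_0\ge16C'^2$, so that $4C'\eta\sqrt\kappa\,p\le1$ by \eqref{eq:eta}. Then \eqref{eq:local} shows that
\begin{equation}\label{eq:bad}
2\eta\|G\|>1\quad\Longrightarrow\quad4C'\eta\sqrt\kappa\,\zeta>1\quad\Longrightarrow\quad\zeta>p.
\end{equation}
We now check the two bounds in \eqref{eq:goal}, using \eqref{eq:two}--\eqref{eq:bad}.
\begin{itemize}
\item If $2\eta\|G\|\le1$, then $\Delta\le C\eta w\zeta^2$. Otherwise, $\Delta\le Cs\sqrt\kappa\,\zeta\le C\eta\kappa s\,\zeta^2\le C\eta w\zeta^2$.
\item If $\zeta\le p$, then $2\eta\|G\|\le1$ and $\Delta\le C\eta w\zeta\le Cs\zeta$. Otherwise, $\Delta\le2s\|G\|\le Cs\sqrt\kappa\,\zeta$.
\end{itemize}
So \eqref{eq:goal} holds with $v=C\eta w=C\sqrt{sw\Lambda/n}$ and $b=Cs\sqrt\kappa$. Since $0\preceq X^*\preceq I$ and $\tr X^*\le s$, we have $X^*\in\X$ and $\Psi(X^*)\le s\ln(p/s)+s=s\Lambda$. Hence $\Psi(X^*)/(\eta n)\le\sqrt{sw\Lambda/n}$, and Proposition~\ref{p:avg} proves (b).\qed

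\subsection{Proof of Corollary \ref{c:adapt}}\label{p:cor}
Some $q$ in the grid lies in $[s,2s]$. Assumption~\ref{a:rank} holds with this $q$, so Theorem~\ref{t:convex} applies to the corresponding candidate. Its bound exceeds the bound for $s$ by at most a constant factor. The candidates number at most $p$ and are independent of the additional scenarios. By \eqref{eq:bern}, with probability at least $1-e^{-t}$ all their expected costs are estimated within $C(\sqrt{u/n}+u/n)$, where $u=t+\ln(2p)\le t+p$. Selection loses at most twice this amount. Since $n\ge p$, the loss is absorbed in the stated bound.\qed

\subsection{Proof of Theorem \ref{t:mcp}}\label{p:mcp}
Work on the event of Proposition~\ref{p:unif}. Part (b) holds because the excess risk is at most $2E_s$.

For (a), let $r:=\rk(X)$ and $m:=\max\{r,s,q\}$. Both $X$ and $X^*$ lie in $\B_m$, so \eqref{eq:rankineq} gives
\[
\F(X)-\F(X^*)\le\Gamma+(s-r)\theta+2E_m .
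\]
Since $\ell_q\ge1$, we have $\ell_m=\ell_q+\ln(m/q)\le\ell_q\,m/q$. Also $\ell_m\le\ell_p$. For large $C_1$ it follows that $2E_m\le m\theta+C(\sqrt{t/n}+t/n)$. It remains to note that $s-r+m\le2\max\{s,q\}$.\qed

\subsection{Proof of Theorem \ref{t:minimax}}\label{p:minimax}
The upper bounds follow from Theorem~\ref{t:convex}(a), with $\Gamma=\epsilon/2$, and from Theorem~\ref{t:mcp}(b), both with $t=\ln(2/\beta)$. For the lower bounds we construct two families to which Lemma~\ref{l:test} applies. Note that $L=\kappa$ after normalization. Let $c_0$ be the constant in Lemma~\ref{l:pack}.

\paragraph{Convex costs.} Apply Lemma~\ref{l:pack} in $\mathbb R^{p-s}$ with $\rho=c_0\sqrt s/e$. It gives $N\ge e^{s(p-2s)}\ge e^{sp/2}$ projections $V_jV_j^\top$, where $V_j\in\mathbb R^{(p-s)\times s}$ has orthonormal columns. For $i\ne j$,
\[
\rho\le\|V_iV_i^\top-V_jV_j^\top\|_F\le2\|V_i-V_j\|_F.
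\]
Let $X_{21}$ be the lower-left $(p-s)$-by-$s$ block of $X$. Put $\mu:=10^3\epsilon/\rho^2$ and
\[
f(X,z):=\frac\mu2\|X\|_F^2-\ip z{X_{21}}.
\]
In problem $j$, let $Z=\mu V_j+s^{-1/2}g$, where $g$ has independent standard normal entries.

The noise $-s^{-1/2}\ip g{X_{21}}$ is linear in $X$, so \eqref{F} holds. For $X\in\B$ we have $\|X_{21}\|\le\|X-I/2\|\le1/2$, so the noise is Gaussian with variance at most $1/4$. Assumption~\ref{a:tail} follows, because $\E e^{|g_{11}|/2}<2$.

Up to an additive constant,
\[
\F_j(X)=\frac\mu2\|X-A_j\|_F^2,\qquad A_j:=\frac12\begin{bmatrix}0&V_j^\top\\V_j&0\end{bmatrix}.
\]
Its minimizer over the positive semidefinite cone is the positive part of $A_j$, namely
\[
X_j^*=\frac14\begin{bmatrix}I&V_j^\top\\V_j&V_jV_j^\top\end{bmatrix}\in\B_s.
\]
These minimizers are at Frobenius distance at least $\rho/8$ from one another. By strong convexity, an $\epsilon$-optimal point of problem $j$ lies within $\sqrt{2\epsilon/\mu}<\rho/16$ of $X_j^*$. The $\epsilon$-optimal sets are therefore disjoint. The Kullback--Leibler divergence between two laws of $Z$ is $\frac12s\mu^2\|V_i-V_j\|_F^2\le2s^2\mu^2\le C\epsilon^2$. Lemma~\ref{l:test} gives the lower bound in \eqref{eq:mmc}.

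\paragraph{General costs.} Apply Lemma~\ref{l:pack} in $\mathbb R^p$ with $\rho=c_0/(e\sqrt\kappa)$. It gives projections $\Pi_1,\dots,\Pi_N\in\B_s$ with $N\ge(e\sqrt{s\kappa})^{sp/2}$. Put $h:=c_0^2/(64e^2)$ and, for $z\in\{-1,1\}^N$,
\[
b_j(X):=\big[1-4\|X-\Pi_j\|_F^2/\rho^2\big]_+^2,\qquad f(X,z):=-h\sum_{j=1}^Nz_jb_j(X).
\]
The open balls $\{b_j>0\}$ are disjoint. Each $b_j$ is continuously differentiable, and inside its ball its Hessian has operator norm at most $32/\rho^2$. In problem $j$, the coordinates of $Z$ are independent, coordinate $j$ has mean $2\epsilon/h$, and the others have mean zero. We require $\epsilon\le h/4$.

The noise is a combination of the $b_i$ with coefficients of absolute value at most $2h$. It is therefore bounded by $2h\le\ln2$, which gives Assumption~\ref{a:tail}. Integrating the Hessian along segments gives \eqref{F} with constant $64h/\rho^2=\kappa$.

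The objective is $\F_j=-2\epsilon b_j$, with global minimizer $\Pi_j$. Its $\epsilon$-optimal set is $\{b_j\ge1/2\}$, and these sets are disjoint. Two laws of $Z$ differ in two coordinates, whose means are at most $2\epsilon/h\le1/2$. Their divergence is thus at most $C\epsilon^2$. Since $\ln N\ge\frac14sp\ln(es\kappa)$, Lemma~\ref{l:test} gives the lower bound in \eqref{eq:mmn}.\qed

\subsection{Auxiliary results}

For an orthogonal projection $\Pi$ with $1\le\rk(\Pi)\le r$, define
\begin{equation}\label{eq:T}
T_\Pi:=\{W=W^\top:(I-\Pi)W(I-\Pi)=0\},\qquad
\omega:=\begin{cases}\kappa r^{1/2}&\text{under \eqref{F}},\\ \kappa r^{3/2}&\text{under \eqref{N}}.\end{cases}
\end{equation}
Every $W\in T_\Pi$ equals $\Pi W+(I-\Pi)W\Pi$ and so has rank at most $2r$.

\begin{proposition}\label{p:grad}
Let Assumptions \ref{a:smooth} and \ref{a:tail} hold. Fix $Y\in\B$ and put $G:=\nabla\xi(Y,Z)$.
\begin{enumerate}
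\item[(i)] Fix $\Pi$ as above and let $\nu:=(1+\omega/\sqrt p)^{1/2}$. There is an envelope $\zeta$ such that, almost surely,
\begin{equation}\label{eq:grad}
|\ip GH|\le C\nu\big(\sqrt{p\zeta}\,\|H\|_F+\zeta\|H\|\big)\quad\text{for all }H\in T_\Pi .
\end{equation}
Consequently, $\|G\Pi\|_F^2\le C\nu^2(p\zeta+\zeta^2)$. In particular, $\E\|G\|_F^2\le C\kappa p$ under \eqref{F}.
\item[(ii)] There is an envelope $\zeta$ such that $\|G\|\le C\sqrt\kappa\,(p+\zeta)$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{l:perturb} with $\alpha=1/(6\nu)$, and extend its function $\phi$ by zero to $\|W\|>1$. Since $\alpha^2\omega\le\sqrt p$, the remainder $\chi(W)=\phi(W)-2\alpha\ip GW$ is $C\sqrt p$-Lipschitz on $\{W\in T_\Pi:\|W\|\le1\}$.

Let $g$ be a standard Gaussian element of $T_\Pi$ for the Frobenius inner product. It can be realized as the orthogonal projection onto $T_\Pi$ of a $p$-by-$p$ matrix $A$ with independent standard normal entries. Then $g=\E[A\mid g]$, so $\E\|g\|\le\E\|A\|\le2\sqrt p$ \citep[Theorem 7.3.1]{Ver}. Let $\gamma$ be the law of $g/(8\sqrt p)$. Its density is proportional to $\exp(-32p\|W\|_F^2)$. By Markov's inequality, the symmetric set $Q:=\{W\in T_\Pi:\|W\|\le1/2\}$ has $\gamma(Q)\ge1/2$. Define
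\[
\zeta:=1+\ln\int e^{|\phi(W)|/2}\,d\gamma(W).
\]
This is an envelope, by Lemma~\ref{l:perturb} and Fubini's theorem.

Let $\gamma_0$ be $\gamma$ conditioned on $Q$. For $H\in Q$, let $\gamma_H$ be the translate of $\gamma_0$ by $H$. It is supported in $\{\|W\|\le1\}$. Because $\gamma_0$ has mean zero,
\[
\KL(\gamma_H\|\gamma)=\ln\frac1{\gamma(Q)}+32p\int\big(\|W+H\|_F^2-\|W\|_F^2\big)\,d\gamma_0(W)\le\ln2+32p\|H\|_F^2 .
\]
The Donsker--Varadhan inequality $\int\psi\,d\gamma_H\le\KL(\gamma_H\|\gamma)+\ln\int e^\psi d\gamma$, with $\psi=|\phi|/2$, gives
\[
\int|\phi|\,d\gamma_H\le2\zeta+64p\|H\|_F^2\quad\text{for all }H\in Q\text{ simultaneously.}
\]
As $\phi$ is odd, $\int\phi\,d\gamma_0=0$. Therefore
\[
2\alpha\ip GH=\int\phi\,d\gamma_H-\int\big(\chi(W+H)-\chi(W)\big)\,d\gamma_0(W).
\]
The last integral has absolute value at most $C\sqrt p\|H\|_F\le C(1+p\|H\|_F^2)$. Hence
\[
|\ip GH|\le C\nu\big(\zeta+p\|H\|_F^2\big)\quad\text{for all }H\in Q.
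\]
For an arbitrary nonzero $H\in T_\Pi$, put $m:=\sqrt{p/\zeta}\,\|H\|_F+2\|H\|$. Then $H/m\in Q$ and $p\|H/m\|_F^2\le\zeta$. So $|\ip GH|\le C\nu m\zeta$, which is \eqref{eq:grad}.

Now take $H=G-(I-\Pi)G(I-\Pi)$, the orthogonal projection of $G$ onto $T_\Pi$. It satisfies $\ip GH=\|H\|_F^2$, $\|H\|\le\|H\|_F$ and $H\Pi=G\Pi$. Thus \eqref{eq:grad} gives $\|G\Pi\|_F\le\|H\|_F\le C\nu(\sqrt{p\zeta}+\zeta)$. The variance bound is the case $\Pi=I$.

(ii) For a unit vector $u$, apply Lemma~\ref{l:perturb} with $\Pi=W=uu^\top$, $r=1$ and $\alpha=1/(6\sqrt\kappa)$. Since $\chi(0)=0$ and $\alpha^2\omega\le1$, we get $|u^\top Gu|\le C\sqrt\kappa\,\zeta_u$ with the envelope $\zeta_u:=1+|\phi(uu^\top)|/2$. The unit sphere has a $\frac14$-net of at most $9^p$ points, and $\|G\|\le2\max_u|u^\top Gu|$ over this net. Take the uniform mixture of the $\zeta_u$ and use \eqref{eq:mix}.
\end{proof}

\begin{proposition}\label{p:avg}
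Let Assumptions \ref{a:rank}--\ref{a:tail} hold and let the costs be convex. For either choice of $(\X,\Psi)$, suppose that $v,b>0$ are such that every regular $Y\in\X$ has an envelope satisfying \eqref{eq:goal}. Then, with probability at least $1-2e^{-t}$,
\[
\F(\bar X)-\F(X^*)\le\Gamma+\frac{\Psi(X^*)}{\eta n}+C\Big(v+\sqrt{\frac tn}+\frac{(1+b)t}n\Big).
\]
\end{proposition}

\begin{proof}
For $k=0,\dots,n$, let $Y_k$ be the unique minimizer of the strictly convex function $\Phi_k$ on $\X$, and put $\Phi_k^*:=\Phi_k(Y_k)$. The point $Y_k$ depends only on $Z_1,\dots,Z_k$.

Each $Y_k$ is regular. Indeed, in the entropic case consider moving from a singular matrix towards $(s/p)I\in\X$. The directional derivative of $\Psi$ is $-\infty$, while those of the finite convex costs are bounded above. So a singular matrix is not a minimizer.

The function $\Phi_k-D(\cdot,Y_k)/\eta$ is convex and has the same directional derivatives at $Y_k$ as $\Phi_k$. It is therefore minimized at $Y_k$, that is,
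\[
\Phi_k(X)\ge\Phi_k^*+D(X,Y_k)/\eta\quad\text{for all }X\in\X.
\]
Write $\Delta_k:=\Delta(Y_{k-1},Z_k)$. Using this inequality for $k-1$ and then \eqref{eq:Delta},
\begin{align*}
\Phi_k^*+\Gamma\ge\Phi_k(X_k)&\ge\Phi_{k-1}^*+D(X_k,Y_{k-1})/\eta+\F(X_k)+\xi(X_k,Z_k)\\
&\ge\Phi_{k-1}^*+\F(X_k)+\xi(Y_{k-1},Z_k)-\Delta_k .
\end{align*}
Sum over $k$, and use $\Phi_0^*\ge0$, $\Phi_n^*\le\Phi_n(X^*)$ and the convexity of $\F$. This gives
\[
\F(\bar X)-\F(X^*)\le\Gamma+\frac{\Psi(X^*)}{\eta n}+\frac1n\sum_{k=1}^n\Delta_k+\frac1n\sum_{k=1}^n\big[\xi(X^*,Z_k)-\xi(Y_{k-1},Z_k)\big].
\]
The terms of the last sum are martingale differences with conditional $\psi_1$-norm at most $2$, so \eqref{eq:bern} applies to it.

For the other sum, condition on $Z_1,\dots,Z_{k-1}$. From $e^x\le1+xe^x$ and \eqref{eq:goal},
\[
\E\big[e^{\Delta_k/(2b)}\mid Z_1,\dots,Z_{k-1}\big]\le1+\frac v{2b}\,\E\big[\zeta^2e^{\zeta/2}\big]\le e^{Cv/b}.
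\]
Iterating and applying Markov's inequality, $\sum_k\Delta_k\le Cnv+2bt$ with probability at least $1-e^{-t}$.
\end{proof}

\begin{proposition}\label{p:unif}
Under the assumptions of Theorem~\ref{t:mcp}, with probability at least $1-e^{-t}$, for all $r=1,\dots,p$,
\[
\sup_{X\in\B_r}|\mathcal F_n(X)-\F(X)|\le E_r:=C\left[\sqrt{\frac{rp\,\ell_r+t}n}+\frac{rp\,\ell_r+t}n\right].
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:incr}
\|\xi(X,Z)-\xi(Y,Z)\|_{\psi_1}\le CMr^2\|X-Y\|\quad\text{for }X,Y\in\B_r.
\end{equation}
Note that $\|X-Y\|_*\le2r\|X-Y\|$, so \eqref{eq:incr} is immediate under Assumption~\ref{a:lip}. Under Assumption~\ref{a:smooth}, condition \eqref{N} holds. Put $G_0:=\nabla\xi(0,Z)$. For a unit vector $u$,
\[
|u^\top G_0u|\le|\xi(uu^\top,Z)|+|\xi(0,Z)|+\kappa/2.
\]
Expanding $X-Y$ in its eigenbasis gives $\|\ip{G_0}{X-Y}\|_{\psi_1}\le C\kappa\|X-Y\|_*$. On the segment from $X$ to $Y$, we have $\|\nabla\xi-G_0\|\le\kappa r$. These two bounds prove \eqref{eq:incr}.

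Next, $\B_r=\{UU^\top:U\in\mathbb R^{p\times r},\ \|U\|\le1\}$, and $\|UU^\top-VV^\top\|\le2\|U-V\|$ on this unit ball. For $k\ge0$ put $\delta_k:=2^{-k}/(Mr^2)$. The volumetric bound gives a $2\delta_k$-net $\mathcal N_k\subseteq\B_r$, in spectral norm, with at most $(3/\delta_k)^{pr}$ points.

Consider the values of $\mathcal F_n-\F$ on $\mathcal N_0$ (level $0$). For $k\ge1$, consider its increments between points of $\mathcal N_k$ and $\mathcal N_{k-1}$ at distance at most $6\delta_k$ (level $k$). Let $u_{r,k}:=C''rp(\ell_r+k)+t$. By Assumption~\ref{a:tail}, \eqref{eq:incr} and \eqref{eq:bern}, a given quantity at level $k$ exceeds
\[
C2^{-k}\big(\sqrt{u_{r,k}/n}+u_{r,k}/n\big)
\]
in absolute value with probability at most $2e^{-u_{r,k}}$. For a large universal $C''$,
\[
\sum_{r\ge1}\sum_{k\ge0}2(3/\delta_k)^{2pr}e^{-u_{r,k}}\le e^{-t}.
\]
Outside these events, approximate $X\in\B_r$ by its nearest points in $\mathcal N_0,\mathcal N_1,\dots$ and telescope, using the continuity of the noise. Summing the bounds over $k$ gives $E_r$.
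\end{proof}

\subsection{Useful Lemmata}

\begin{lemma}\label{l:perturb}
Let Assumptions \ref{a:smooth} and \ref{a:tail} hold. Fix $Y\in\B$, $0<\alpha\le1/6$, and $\Pi,r,\omega$ as in \eqref{eq:T}. There is an odd random function $\phi$ on $\{W\in T_\Pi:\|W\|\le1\}$, depending only on $Z$, with the following properties. First, $\E e^{|\phi(W)|/2}\le2$ for each $W$. Second, almost surely,
\[
\chi(W):=\phi(W)-2\alpha\ip{\nabla\xi(Y,Z)}W
\]
is $C\alpha^2\omega$-Lipschitz in the Frobenius norm.
\end{lemma}

\begin{proof}
Define
\[
S:=2\Pi+W^2,\qquad B:=I-2\alpha S,\qquad Y_\pm(W):=BYB+\alpha(S\pm W).
\]
We claim that $Y_\pm(W)\in\B$. We have $W=\Pi W+W\Pi-\Pi W\Pi$. The inequalities $(\Pi\mp W)^2\succeq0$ and $\mp\Pi W\Pi\preceq\Pi$ then give $\pm W\preceq S$. Thus $0\preceq\alpha(S\pm W)\preceq2\alpha S$. Since $0\preceq S\preceq3I$, we also have $0\preceq B\preceq I$, and so $0\preceq BYB\preceq B^2\preceq I-2\alpha S$. Adding the two bounds proves the claim.

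Put $\phi(W):=\xi(Y_+(W),Z)-\xi(Y_-(W),Z)$. This function is odd, because $Y_+(-W)=Y_-(W)$. Assumption~\ref{a:tail} and the Cauchy--Schwarz inequality give $\E e^{|\phi(W)|/2}\le2$.

Let a dot denote the derivative in $W$ along $H\in T_\Pi$. Then $\dot S=WH+HW$, and
\begin{align*}
Y_\pm-Y&=-2\alpha(SY+BYS)+\alpha(S\pm W),\\
\dot Y_\pm&=-2\alpha(\dot SYB+BY\dot S)+\alpha(\dot S\pm H).
\end{align*}
The matrices $B$, $Y$ and $W$ have spectral norm at most one. So, for $\|\cdot\|_\circ$ equal to either $\|\cdot\|_F$ or $\|\cdot\|_*$,
\[
\|Y_\pm-Y\|_\circ\le\alpha\big(10\|\Pi\|_\circ+6\|W\|_\circ\big),\qquad\|\dot Y_\pm\|_\circ\le11\alpha\|H\|_\circ .
\]
Since $\dot Y_+-\dot Y_-=2\alpha H$, with $G:=\nabla\xi(Y,Z)$ we have
\[
\dot\chi=\ip{\nabla\xi(Y_+,Z)-G}{\dot Y_+}-\ip{\nabla\xi(Y_-,Z)-G}{\dot Y_-}.
\]
Each term has absolute value at most $\kappa\|Y_\pm-Y\|_\circ\|\dot Y_\pm\|_\circ$, with the Frobenius norm under \eqref{F} and the nuclear norm under \eqref{N}. Both $W$ and $H$ have rank at most $2r$. The bound is therefore at most $C\kappa\alpha^2r^{1/2}\|H\|_F$ in the first case and $C\kappa\alpha^2r^{3/2}\|H\|_F$ in the second. The domain of $\chi$ is convex, so the Lipschitz bound follows.
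\end{proof}

The next lemma is standard in the analysis of matrix multiplicative updates \citep{TRW}.

\begin{lemma}\label{l:entropy}
In the entropic case, let $X,Y\in\X$ with $Y\succ0$, and let $A$ be symmetric with $\|A\|\le1$. Then
\[
\ip A{X-Y}\le D(X,Y)+\tr(YA^2)\qquad\text{and}\qquad\|X-Y\|_*^2\le4sD(X,Y).
\]
\end{lemma}

\begin{proof}
Here $D(X,Y)=\tr(X\ln X-X\ln Y-X+Y)$, which is nonnegative for all $X\succeq0$ and $Y\succ0$ by convexity of $\Psi$. The inequality $D(X,e^{\ln Y+A})\ge0$ reads
\[
\ip AX\le D(X,Y)-\tr Y+\tr e^{\ln Y+A}.
\]
The Golden--Thompson inequality gives $\tr e^{\ln Y+A}\le\tr(Ye^A)$. Together with $e^A\preceq I+A+A^2$, this proves the first claim. For the second, take $A=\tau\operatorname{sign}(X-Y)$ with $\tau=\|X-Y\|_*/(2s)\le1$, and use $\tr Y\le s$.
\end{proof}

\begin{lemma}\label{l:source}
Suppose that, for almost every $z$, the cost $f(\cdot,z)$ is continuously differentiable on $\B$ and
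\[
|u_j^\top\nabla f(X,z)u_j-v_j^\top\nabla f(Y,z)v_j|\le\mathcal U_L|\sigma_j(X)-\sigma_j(Y)|
\]
for all $j$, all $X,Y\in\B$, and all ordered eigenbases $(u_i)$ of $X$ and $(v_i)$ of $Y$. Then \eqref{F} holds with $L=2\mathcal U_L$.
\end{lemma}

Since $\partial f/\partial\sigma_j=u_j^\top\nabla f\,u_j$, the hypothesis is Assumption~2 of \citet{LHL} with a non-strict inequality. By continuity, it is enough to impose it at matrices with distinct eigenvalues.

\begin{proof}
Fix $z$. The hypothesis says that $u_j^\top\nabla f(X)u_j=h_j(\sigma_j(X))$ for $\mathcal U_L$-Lipschitz functions $h_j$. At $X=yI$, any unit vector can serve as the $j$th eigenvector for any $j$. So all $h_j$ equal one function $h$. Integrating along the segment from $0$ to $X$ gives $f(X)=f(0)+\sum_j\int_0^{\sigma_j(X)}h$. Hence $\nabla f(X)=h(X)$ in the sense of functional calculus, and
\[
\|h(X)-h(Y)\|_F^2=\sum_{i,j}\big(h(\sigma_i(X))-h(\sigma_j(Y))\big)^2(u_i^\top v_j)^2\le\mathcal U_L^2\|X-Y\|_F^2 .
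\]
At an interior point of $\B$, each directional derivative of $f(\cdot,Z)$ differs from an integrable difference quotient by a bounded amount. Thus $\sup_\B\|\nabla f(\cdot,Z)\|_F$ is integrable, and $\nabla\F=\E\nabla f(\cdot,Z)$ by dominated convergence. So $\nabla\F$ is also $\mathcal U_L$-Lipschitz, and the claim follows by subtraction.
\end{proof}

\begin{lemma}[\citealp{Szarek}; \citealp{Pajor}]\label{l:pack}
There is a universal $c_0\in(0,1)$ such that, for $1\le s\le m/2$ and $0<\rho\le c_0\sqrt s$, there are at least $(c_0\sqrt s/\rho)^{s(m-s)}$ orthogonal projections of rank $s$ in $\mathbb R^m$ with pairwise Frobenius distances at least $\rho$.
\end{lemma}

\begin{lemma}\label{l:test}
Consider $N\ge3$ problems with the same cost $f$ and pairwise disjoint $\epsilon$-optimal sets. Suppose their laws of $Z$ have pairwise Kullback--Leibler divergences at most $\delta$. If a method using $n$ scenarios is $\epsilon$-optimal with probability at least $1-\beta\ge3/4$ on each problem, then $n\delta\ge\frac18\ln(N/\beta)$.
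\end{lemma}

\begin{proof}
Let $\mathcal E_j$ be the event that the output is $\epsilon$-optimal for problem $j$, and let $\Prob_j$ denote probability under that problem. The events are disjoint and $\Prob_1(\mathcal E_1)\ge1-\beta$. So some $j\ne1$ has $\Prob_1(\mathcal E_j)\le\beta/(N-1)$, while $\Prob_j(\mathcal E_j)\ge3/4$. By the data processing inequality,
\[
n\delta\ge\frac34\ln\frac{N-1}\beta-\ln2\ge\frac14\ln\frac{N-1}\beta\ge\frac18\ln\frac N\beta.\qedhere
\]
\end{proof}

\end{document}
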